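# Hardness of Exact Bernoulli Scan Statistics using Three Sets per Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial scan test looks for a member of a set family on which the observations are unusually large. Ishihata and Maehara showed that, for independent binary observations and a family given by a decision diagram, the p-value of this test is #P-hard to compute, even at threshold two. Their theorem also excludes an FPRAS unless NP = RP. Their proof imports two hardness theorems on counting independent sets. We give a direct proof whose only source of hardness is the Cook–Levin theorem. Each gate of a circuit becomes three sets, and a single inequality gives both the exact and the approximate hardness. The approximation claim needs a correction: the original reduction establishes it for one minus the p-value, and that is the form we prove. The p-value itself has an FPRAS, so the same claim for the p-value is equivalent to NP = RP.

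## 1 Introduction

### Background and Motivation

A scan test asks whether observations concentrate on some region more than chance would explain. Let $V$ be a finite set, let $\mathcal F\subseteq 2^V$ be a family of candidate regions, and let $X_i$ $(i\in V)$ be independent random variables. The *combinatorial scan statistic* is

$$K=\max_{S\in\mathcal F}\sum_{i\in S}X_i, \tag{1}$$

and the p-value of an observed value $k$ is $P(K\ge k)$.

[Ishihata and Maehara, 2019] proved that this p-value is hard to compute for binary outcomes. If $\mathcal F$ is the edge set of a graph and the $X_i$ are fair bits, then $2^{|V|}P(K\le1)$ counts the independent sets. This observation leaves the difficulty in two quoted theorems: counting independent sets is #P-hard, and it has no FPRAS unless NP = RP [Jerrum, 2003].

Several routes lead to these theorems. [Valiant, 1979] reached exact hardness through the permanent and the counting of matchings. [Laakkonen *et al.*, 2023] avoided the permanent by two transformations of a formula, one shortening clauses and one removing negations, each valid modulo a large integer. [Bannach *et al.*, 2026] gave a simple reduction from #SAT to the difference of two #2SAT counts. Residues and differences do not preserve relative error, so these arguments leave inapproximability to a separate proof.

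The shortest route we know to both conclusions is a composition of known steps. One converts a circuit to a 3-CNF formula and encodes its solutions as the independent sets of a prescribed size in a graph [Feige *et al.*, 1996; Hoffmann, 2010]. One then replaces each vertex by many copies, so that the largest independent sets dominate the count, and rounds [Dyer *et al.*, 2004]. This is the closest predecessor of our proof.

### Problem Formulation and Our Contribution

**Problem 1** (Exact Bernoulli Scan Statistics)**.** The input consists of a finite set $V$, a ZDD or BDD for a family $\mathcal F\subseteq2^V$, rationals $p_i\in[0,1]$ written in binary, and an integer $k$. The output is $P(K\ge k)$, where the $X_i\in\{0,1\}$ are independent and $P(X_i=1)=p_i$.

We prove that Problem 1 is #P-hard for $k=2$, and that the complementary probability $P(K\le1)$ has no FPRAS unless NP = RP (Section 3). The reduction goes from a circuit to the scan problem in one step, with no intermediate formula, graph, or copying of vertices. The event $K\le1$ already says that every region contains *at most* one 1. We bias the variables so that outcomes with *exactly* one 1 in every region dominate this event. Three such regions simulate a NOR gate.

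Theorem 2 of [Ishihata and Maehara, 2019] words the approximation claim for Problem 1 itself. Their reduction supports it only for $P(K\le1)$, because a relative approximation of a probability need not give one of its complement. We do not prove the literal wording, and we show that it is false unless NP = RP (Section 4). We do recover all that their reduction establishes, including the case of fair bits and two-element regions (Corollary 3).

The ingredients of our proof are known, and our contribution is to combine them into one short reduction. Making the desired configurations dominate a count goes back at least to [Jerrum *et al.*, 1986], and our rounding follows [Dyer *et al.*, 2004]. Simulating logic by exactly-one constraints goes back to [Schaefer, 1978]. [Stastny *et al.*, 2023] realized NOR circuits by maximum-weight independent sets, adding weights where gadgets are joined, as we do. We claim no novelty for the gadget; we believe its underlying weighted graph is their XNOR gate. Section 4 applies known approximation methods.

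## 2 Preliminaries — Diagrams and Circuits

Fix an order on $V$ and let $n=|V|$. A *decision diagram* is a rooted directed acyclic graph with terminals $\top$ and $\bot$. Every other node $\alpha$ has a label in $V$, a 0-child $\alpha.0$, and a 1-child $\alpha.1$. Labels increase along paths. In a *ZDD* [Minato, 1993], a path from the root to $\top$ encodes the set of labels at which it moves to the 1-child. In a *BDD* [Bryant, 1986], elements not tested on the path may also be added to this set freely. Either kind can be brought to its reduced form in polynomial time.

A family given as a list of $m$ sets is easily converted to either format. Take the decision tree that tests all elements in order. Send each branch that no member follows to $\bot$, and the remaining leaves to $\top$. This diagram has at most $nm$ non-terminal nodes and represents the family under both readings. Hence our reductions need only list $\mathcal F$.

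An *FPRAS* is a randomized algorithm that achieves relative error at most $\varepsilon$ with probability at least $3/4$, in time polynomial in $1/\varepsilon$ and the input length. As usual, #P-hardness refers to polynomial-time oracle reductions.

A *circuit* consists of input variables and two-input NOR gates, one of which is the output. The two inputs of a gate may coincide. Since NOR expresses NOT, OR, and AND, the Cook–Levin theorem takes the following form [Arora and Barak, 2009, Chapters 6 and 17].

> Let $N$ be the number of input assignments accepted by a given circuit. Computing $N$ is #P-hard, and deciding whether $N>0$ is NP-complete.

We also use the standard fact that NP $\subseteq$ BPP implies NP = RP [Ko, 1982]. To see it, amplify the decision algorithm, use it to fix the inputs one at a time, and accept only after checking the resulting assignment.

## 3 #P-Hardness of the Problem

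**Theorem 2.** Problem 1 is #P-hard even for $k=2$. Moreover, $1-P(K\ge2)$ has no FPRAS unless NP = RP.

*Proof.* Take a circuit that accepts $N$ assignments. Let $V$ consist of its input variables, its gates, and three new elements $a,b,c$ for each gate. Let $\mathcal F$ consist of the singleton of the output gate and, for each gate $z=\mathrm{NOR}(x,y)$, the sets

$$\{x,z,a\},\qquad\{y,z,b\},\qquad\{a,b,c\}. \tag{2}$$

Call $W\subseteq V$ *tight* if $|S\cap W|=1$ for all $S\in\mathcal F$. If we identify each element with its membership bit, tightness at a gate reads

$$x+z+a=y+z+b=a+b+c=1.$$

If $x=y=0$, then $a=b$, which forces $(z,a,b,c)=(1,0,0,1)$. Otherwise $z=0$, which forces $(a,b,c)=(1-x,\,1-y,\,x+y-1)$. In both cases there is exactly one solution in bits, and it has $z=\mathrm{NOR}(x,y)$. The singleton requires the output to be 1. Hence there are exactly $N$ tight sets.

Let $d_i$ be the number of members of $\mathcal F$ that contain $i$, and put

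$$\lambda=2^{|V|+2},\qquad p_i=\frac{\lambda^{d_i}}{1+\lambda^{d_i}},\qquad Z=\prod_{i\in V}(1+\lambda^{d_i}).$$

These numbers have polynomially many bits. The set $\{i:X_i=1\}$ equals $W$ with probability $Z^{-1}\prod_{i\in W}\lambda^{d_i}=Z^{-1}\prod_{S\in\mathcal F}\lambda^{|S\cap W|}$. Therefore

$$R:=Z\lambda^{-|\mathcal F|}\,P(K\le1)=\sum_W\ \prod_{S\in\mathcal F}\lambda^{|S\cap W|-1}, \tag{3}$$

where $W$ ranges over the sets that meet every member of $\mathcal F$ at most once. A tight set contributes 1. Each other term is at most $1/\lambda$, and there are at most $2^{|V|}$ terms. Thus

$$N\le R\le N+\tfrac14. \tag{4}$$

One exact evaluation of $P(K\ge2)=1-P(K\le1)$ now gives $N=\lfloor R\rfloor$, which proves #P-hardness. An estimate of $P(K\le1)$ with relative error at most $1/2$ gives an estimate of $R$ that is at most $3/8$ if $N=0$ and at least $1/2$ if $N\ge1$. An FPRAS would therefore give NP $\subseteq$ BPP, and hence NP = RP. $\square$

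The instances in the original proof have a special form that the theorem does not require. To recover this form too, we simulate the biases by copying elements, as in [Dyer *et al.*, 2004].

**Corollary 3.** Theorem 2 remains true when all $p_i$ equal $1/2$ and all members of the family have two elements.

*Proof.* Add a gate $\mathrm{NOR}(x,x)$ for every unused input $x$, so that the construction above has $d_i\ge1$ for all $i$. Let $n=|V|$ and $t=2n+2$, and now take $\lambda=2^t$. Replace each $i$ by a block of $td_i$ fair bits, and call the new ground set $V'$. Whenever distinct $i,j$ lie in a common member of $\mathcal F$, put all pairs with one element from each of their blocks into the new family. Let $K'$ be its scan statistic.

Let $W$ be the set of indices whose blocks contain a 1. Then $K'\le1$ exactly when $W$ meets each member of $\mathcal F$ at most once. A given $W$ arises from $\prod_{i\in W}(\lambda^{d_i}-1)$ outcomes, which is $\prod_{i\in W}\lambda^{d_i}$ times a factor in $[1-n/\lambda,1]$. Hence $R'=2^{|V'|}\lambda^{-|\mathcal F|}P(K'\le1)$ is the sum in Eq. (3) with each term multiplied by such a factor. Tight terms are within $n/\lambda$ of 1, and the others are within $1/\lambda$ of 0, so

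$$|R'-N|\le 2^n n/\lambda\le\tfrac18 .$$

Rounding $R'$ gives $N$. An estimate of $R'$ with relative error at most $1/2$ is at most $3/16$ if $N=0$ and at least $7/16$ otherwise. Both conclusions follow as before. $\square$

## 4 Approximation Algorithm

This section explains why the second part of Theorem 2 concerns the complement. Section 3 does not depend on it.

The case $k=2$ is elementary. For general $k$, we use *nondeterministic ordered BDDs (nOBDDs)*. These are ordered BDDs that may also contain $\vee$-nodes, at which a path continues to any child. An assignment is accepted if some path consistent with it reaches the accepting terminal. Given an nOBDD and independent Bernoulli variables with rational parameters, the acceptance probability has an FPRAS. This is Theorem 2.3 of [Amarilli *et al.*, 2023], which builds on [Arenas *et al.*, 2021].

**Theorem 4.** The p-value $P(K\ge k)$ in Problem 1 has an FPRAS.

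*Proof.* We may assume that $\mathcal F\ne\emptyset$ and $1\le k\le|V|$, since the other cases are trivial. We may also assume that $\mathcal F$ is given by a reduced ZDD $\mathcal D$. Indeed, a BDD becomes a ZDD of polynomial size once every skipped test is inserted as a node with two equal children.

For $k=2$, we apply the estimator of [Karp *et al.*, 1989]. Let $E$ be the set of pairs contained in some member of $\mathcal F$; it is found by path searches in $\mathcal D$. For an outcome $w\in\{0,1\}^V$, let $c(w)$ count the pairs $\{i,j\}\in E$ with $w_i=w_j=1$. Put

$$\mu=P(K\ge2)=P(c(X)\ge1),\qquad U=\sum_{\{i,j\}\in E}p_ip_j\le|E|\mu.$$

If $U=0$, then $\mu=0$. Otherwise, choose $\{i,j\}\in E$ with probability $p_ip_j/U$, set these two variables to 1, and sample the rest from their own distributions. This produces $w$ with probability $P(X=w)c(w)/U$. Hence $Y=U/c(w)$ has mean $\mu$, and $\mathbb E[Y^2]\le U\mu\le|E|\mu^2$. By Chebyshev's inequality, the average of $O(|E|/\varepsilon^2)$ samples suffices.

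For general $k$, we read the recurrence in Section 4.1 of [Ishihata and Maehara, 2019] as an nOBDD. Its states are the pairs $(\alpha,l)$, where $\alpha$ is a node of $\mathcal D$ and $l\in\{0,\dots,k\}$ is the number of 1s still needed. It starts at the root of $\mathcal D$ with $l=k$.

1. The states $(\alpha,0)$ with $\alpha\ne\bot$ accept.
2. All states $(\bot,l)$, and the states $(\top,l)$ with $l\ge1$, reject.
3. Every other state $(\alpha,l)$ is a $\vee$-node with two children. One is $(\alpha.0,l)$. The other tests $X_i$, where $i$ is the label of $\alpha$, and moves to $(\alpha.1,l-X_i)$.

This diagram is ordered and has size $O(k|\mathcal D|)$. It accepts exactly when some path from the root of $\mathcal D$ selects $k$ elements with $X_i=1$ without reaching $\bot$. Since $\mathcal D$ is reduced, any such path extends to $\top$. Acceptance is therefore the event $K\ge k$, and the quoted FPRAS applies. $\square$

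Consequently, the sentence "the p-value has no FPRAS unless NP = RP" is equivalent to NP = RP, whether $k$ equals two or is part of the input.

## 5 Conclusion

We derived the hardness of exact Bernoulli scan statistics at threshold two directly from the Cook–Levin theorem. The three sets in Eq. (2) encode a gate. The inequality in Eq. (4) then shows both that the p-value is #P-hard and that its complement has no FPRAS unless NP = RP. The p-value itself has an FPRAS at every threshold.
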